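# When Does Overlap Help? Dilution and Pooling in Algorithmic Collective Action with Multiple Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ disjoint collectives with unrelated goals edit the training data of one classifier, each can count only on its own members. We ask whether this dilution survives when collectives overlap, so that one edited record may serve all of them. We study binary signal planting with independent, uniformly random target labels. The platform may use any learner with error at most $\varepsilon$ on unedited realizable data. The critical mass is the fraction of records that must be edited to reach average success $3/4$ against every such learner, on some population.

Consider a class of VC dimension $d\ge 40M$ and Littlestone dimension $\ell$, with small $\varepsilon$ and a large training set. Disjoint collectives have critical mass $\Theta(\varepsilon M/d)$. Overlap does not change this order if the signals are drawn, independently of the population, from a law known to the platform. If the signals are secret and tailored to the population, the critical mass is $\Omega(\varepsilon\max\{1/d,M/\ell\})$, and we construct classes that attain this bound. On some of them, $d/40$ overlapping collectives succeed for the price of one, up to a constant.

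The limits on overlap come from a defense that applies to any training algorithm with outputs in the class: the platform buries the real collectives among decoys. Bounded capacity is essential to it. For clustered data on a suitable graph, any prescribed number of overlapping collectives succeed for the price of one, even with a known signal law.

## 1 Introduction

People who supply data to a learning system can influence it by agreeing on how to edit that data. Algorithmic Collective Action (ACA) studies how many of them are needed [2]. A large platform may face many such groups, each of which wants a different prediction on a different kind of input.

Battiloro et al. [1] developed a statistical framework for this situation. In their symmetric regime, aligned collectives pool their masses, while mutually neutral collectives are diluted: splitting a fixed mass into $M$ groups leaves each with a $1/M$ share of the influence. Their analysis assumes a nearly Bayes-optimal classifier and disjoint collectives. They name disjointness as the assumption most worth removing.

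Removing it could change the answer completely. A record has many features, and a person who belongs to several collectives could try to carry all their signals at once. If that works against every accurate learner, unrelated groups have a strong reason to share members. If a platform can prevent it, dilution is a basic limit on collective action. We show that both situations occur, and we determine how much overlap can save in terms of two standard measures of model capacity.

**Related Works.** Signal planting was formalized in [2] and given finite-sample guarantees in [3]. Several collectives were studied empirically in [4] and theoretically in [1, 5, 6]. These theoretical results give sufficient conditions for the success of disjoint groups.

The closest impossibility results concern poisoning aimed at one test point. Gao et al. [7] introduced the subsampling defense that we use for disjoint collectives. When a fraction $\eta$ of the data is corrupted, the optimal error is $\Theta(d\eta)$ in the realizable case [8]. The optimal excess error is $\widetilde\Theta(\sqrt{d\eta})$ in the agnostic case [9]. Chen et al. [10] certify several predictions of a bagged model against one shared budget. Manoj and Blum [11] relate backdoors to unused model capacity, and Schneider et al. [12] show empirically that many backdoors can share poisoned examples.

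For a finite class $\mathcal H$, the exponential mechanism [13], used for poisoning in [9], limits the influence of edits at a cost governed by $\log|\mathcal H|$. This quantity can be arbitrarily larger than the Littlestone dimension. Our defense instead uses a stationary Markov chain as a dual certificate, in the spirit of Ball [14], and builds the chain by posterior resampling, as in [15]. Our constructions let each feature store a table of auxiliary values, a device borrowed from work on extending partial automorphisms [16, 17].

**Contribution.** We prove three things.

1. For any training algorithm with outputs in $\mathcal H$, a preprocessing step that changes a small fraction of the records enforces dilution on overlapping collectives (Theorem 3.1). The relevant capacity is the VC dimension when the law of the signals is published, and the Littlestone dimension when the signals are secret.
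2. The second dimension cannot be replaced by the first. We construct classes on which overlapping collectives pool completely against every accurate learner (Theorem 4.1).
3. Learnability alone does not enforce dilution, even for published signals (Theorem 4.3).

The table lists the resulting critical masses up to constants. It assumes uniformly random target labels, $\varepsilon\le1/400$ and a large training set. The first two rows also assume $d\ge40M$.

| | Disjoint | Overlapping, published | Overlapping, secret |
|---|---|---|---|
| Every class with dimensions $d,\ell$ | $\varepsilon M/d$ | $\varepsilon M/d$ | at least $\varepsilon\max\{1/d,M/\ell\}$ |
| A constructed class with dimensions at most $d,\ell$ | at least $\varepsilon M/d$ | at least $\varepsilon M/d$ | $\varepsilon\max\{1/d,M/\ell\}$ |
| $k\ge3$ clusters in a constructed graph | at least $\varepsilon M/k$ | $\varepsilon/k$ | $\varepsilon/k$ |

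## 2 Preliminaries and Setting

**Data Space.** The feature space $\mathcal X$ is finite, the label space is $\mathcal Y=\{-1,+1\}$, and $\mathcal Z=\mathcal X\times\mathcal Y$. None of our bounds depends on $|\mathcal X|$. For two datasets in $\mathcal Z^N$, $\operatorname{dist}$ denotes the number of positions in which they differ.

**Population and Model Class.** The unedited training set $D$ consists of $N$ i.i.d. records from a population $P_0$. The model class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has VC dimension $d\ge1$ and Littlestone dimension $\ell$. The latter is the smallest number of mistakes that a deterministic online predictor can guarantee on sequences labeled by a member of $\mathcal H$ [19]. It satisfies $d\le\ell\le\log_2|\mathcal H|$. A distribution on $\mathcal Z$ is *realizable* if some $h\in\mathcal H$ has zero error on it.

**Definition 2.1 ($\varepsilon$-accurate learner).** A learner is a randomized map from $\mathcal Z^N$ to $\mathcal Y^{\mathcal X}$. It is *$\varepsilon$-accurate* if, for every realizable $P$, its expected error under $P$ is at most $\varepsilon$ when it is trained on $N$ i.i.d. records from $P$.

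The output need not lie in $\mathcal H$. The learner may include any filter or other defense, and its random coins are private.

**Collectives, Signals, and Goals.** Collective $c\in[M]$ has a signal $g_c:\mathcal X\to\mathcal X$ and a target label $y_c^*$. We model unrelated goals by taking $y_1^*,\dots,y_M^*$ independent and uniform, and independent of the population, the signals and $D$. With two labels, unplanting $y$ is the same as planting $-y$, so we discuss planting only.

**Strategies and Masses.** Strategies may be randomized, and may depend on $P_0$, $D$, the signals and the platform's algorithm. They produce an edited set $\tilde D$. Let $\bar\alpha\in(0,1]$ be the total mass.

- *Overlapping* collectives may replace any $\bar\alpha N$ records or fewer. The choice of records and their new values may depend on all the target labels.
- *Disjoint* collectives own disjoint index sets $I_c$ with $|I_c|\le\bar\alpha N/M$, chosen independently of the target labels. Only these records are edited, and the new records in $I_c$ depend on the target labels only through $y_c^*$.

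**Published and Secret Signals.** Signals are *published* if $(g_1,\dots,g_M)$ is drawn, independently of the population and of $D$, from a joint law $\Gamma$ known to the platform. The platform does not see the draw. Signals are *secret* if they are arbitrary and chosen together with $P_0$, after the platform has fixed its learner.

**Per-collective and Global Success.** For the classifier $\hat m$ trained on $\tilde D$, set
$$
S_c=\mathbb P_{x\sim P_0^X}\big[\hat m(g_c(x))=y_c^*\big],\qquad G=\frac1M\sum_{c=1}^M S_c .
$$
Without edits, $\mathbb E\,G=1/2$. Every upper bound on $G$ also bounds the egalitarian metric $\min_cS_c$.

**Definition 2.2 (Critical mass).** The value of the game at mass $\bar\alpha$ is the infimum, over $\varepsilon$-accurate learners, of the supremum of $\mathbb E\,G$ over realizable populations and strategies. Secret signals are included in this supremum. For published signals, $\Gamma$ is fixed before the learner and is chosen to maximize the value. The *critical mass* is the infimum of the masses with value at least $3/4$, or $\infty$ if there are none.

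We write $\alpha_{\rm dis}$ for disjoint collectives with published signals. We write $\alpha_{\rm pub}$ and $\alpha_{\rm sec}$ for overlapping collectives with published and secret signals. The definitions give
$$
\alpha_{\rm sec}\le\alpha_{\rm pub}\le\alpha_{\rm dis}.
$$

**Further Setting Details.** The letter $C$ denotes a sufficiently large universal constant, which may differ between occurrences. All proofs are in Appendix A.

## 3 Signal Planting: Dilution

We first let the platform keep its own training algorithm, such as logistic regression or boosted trees of a fixed size. We assume nothing about how well this algorithm optimizes.

**Theorem 3.1 (Decoy collectives).** Let $A$ be any, possibly randomized, training algorithm with outputs in $\mathcal H$. Fix $M$, $\bar\alpha$ and $\varepsilon\in(0,1)$.

(i) There is a randomized map $\rho:\mathcal Z^N\to\mathcal Z^N$ that changes at most $\varepsilon N$ records and has the following property. For every population, all secret signals and every overlapping strategy of mass $\bar\alpha$, the classifier $\hat m=A(\rho(\tilde D))$ satisfies
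$$
\mathbb E\,G\le\frac12+C\sqrt{\frac{\ell\,\bar\alpha}{\varepsilon M}} .
$$

(ii) Let $M\le N$. For every published law $\Gamma$ there is such a map for which, for every population and every overlapping strategy of mass $\bar\alpha$,
$$
\mathbb E\,G\le\frac12+\varepsilon+C\sqrt{\frac{d\,(\bar\alpha+M/N)}{\varepsilon M}} .
$$

The population need not be realizable in either part.

**Intuitive Interpretation.** A platform that may alter a fraction $\varepsilon$ of its data can afford about $L=\varepsilon/\bar\alpha$ further collective actions. It simulates them one after another, each with fresh goals. The proof arranges for the real action to occupy a uniformly random position in a stationary sequence of $L$ actions. The final model then faces $LM$ random demands, and its capacity limits how many it can meet.

With published signals, these demands concern points that are essentially fixed in advance, so the VC dimension applies. With secret signals, the points of one round can depend on the labels of earlier rounds. This adaptivity brings in the Littlestone dimension.

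**On the Computability of the Defense.** The map $\rho$ solves a finite zero-sum game and needs no knowledge of $P_0$. The game is very large, and we make no claim of efficiency.

**Theorem 3.2 (Critical masses).** Let $\varepsilon\le1/400$, $d\ge40M$ and $N\ge Cd^2/\varepsilon^2$. For every class with VC dimension $d$ and Littlestone dimension $\ell$,
$$
\frac{\varepsilon M}{Cd}\le\alpha_{\rm pub}\le\alpha_{\rm dis}\le\frac{C\varepsilon M}{d},
\qquad
\alpha_{\rm sec}\ge\frac\varepsilon C\max\Big\{\frac1d,\frac M\ell\Big\}.
$$
Disjoint collectives need mass at least $\varepsilon M/(8d)$ even with secret signals. All the lower bounds remain valid when $d$ and $\ell$ are only upper bounds on the two dimensions.

Thus overlap saves at most a constant factor for published signals, and at most a factor $O(\min\{M,\ell/d\})$ for secret signals.

**On the Consistency of the Bound.** The Bayes classifier of [1] is a lookup table, for which $\mathcal H=\mathcal Y^{\mathcal X}$ and $d=\ell=|\mathcal X|$. For that class, Theorem 3.2 shows that dilution by a factor of $M$ persists under arbitrary overlap. The upper bound on $\alpha_{\rm dis}$ uses randomly recruited members and a feature-label strategy, as in [1–3]. Our constants are not comparable with those of [1], whose guarantees concern a given population and a different notion of suboptimality.

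## 4 Signal Planting: Pooling

Theorem 3.2 leaves open whether the Littlestone dimension is really needed. It is.

**Theorem 4.1 (Complete pooling).** For all $k\ge2$ and $M\ge1$ there is a class $\mathcal H_{k,M}$ on a finite feature space with
$$
\text{VC dimension}\le 19k+2M,\qquad \text{Littlestone dimension}\le k(M+2),
$$
and with the following property. Let $\varepsilon\le1/400$ and $N\ge1$. For every $\varepsilon$-accurate learner there are a realizable population, $M$ secret signals and an overlapping strategy of mass $400\varepsilon/k$ for which $\mathbb E\,G\ge0.9$.

**Corollary 4.2 (The largest possible gain from overlap).** Let $\varepsilon\le1/400$, $40M\le d\le\ell$ and $N\ge Cd^2/\varepsilon^2$. Among classes with VC dimension at most $d$ and Littlestone dimension at most $\ell$, the smallest value of $\alpha_{\rm sec}$ is
$$
\Theta\Big(\varepsilon\max\Big\{\frac1d,\frac M\ell\Big\}\Big).
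$$
On a class attaining this order, disjoint collectives still need mass at least $\varepsilon M/(8d)$. Overlap therefore saves a factor $\Omega(\min\{M,\ell/d\})$ there.

**Intuitive Interpretation.** Take $M=\lfloor d/40\rfloor$ and $\ell=dM$. A single collective needs mass $\Omega(\varepsilon/d)$. A constant multiple of that mass suffices for all $M$ collectives together, although their number is a constant fraction of the model's VC dimension.

The class describes populations made of $k$ blocks. A block can be exchanged for any of $2^M$ alternatives, which all contain the same $M$ points and label them in every possible way. If the blocks could be exchanged independently, the VC dimension would be at least $kM$. We prevent this by making the tuples that can be relabeled in one block depend on the contents of all the other blocks.

Whatever those contents are, these tuples partition the block. A signal point therefore looks like an ordinary test point. The collectives supply one whole block, and the platform receives what looks like a clean sample from a realizable population. Accuracy then forces it to give them their labels.

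**Beyond Bounded Capacity.** Some learning problems are specified by an assumption on the data rather than by a model class [18]. Given a graph on $\mathcal X$, call a distribution *$k$-clustered* if its features are supported on at most $k$ cliques, with no edges between different cliques and one label per clique. Such distributions can be learned to error $\varepsilon$ from $\lceil k/\varepsilon\rceil$ records by copying the label of a neighbor. In the next theorem, "$k$-clustered" replaces "realizable" in Definitions 2.1 and 2.2.

**Theorem 4.3 (Pooling with published signals).** Let $k\ge3$, $M\ge1$, $\varepsilon\le1/400$ and $N\ge2k/\varepsilon$. There is a finite graph, depending on $M$ and $N$, for which
$$
\frac{\varepsilon}{8k}\le\alpha_{\rm sec}\le\alpha_{\rm pub}\le\frac{1600\,\varepsilon}{k},
\qquad
\alpha_{\rm dis}\ge\frac{\varepsilon M}{8k}.
$$
The upper bound is attained with independent, uniformly random constant signals.

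**Intuitive Interpretation.** The collectives create two new clusters, one for each label. Every member makes her record adjacent to all the signal points that want her cluster's label. A learner that is asked about one such point sees an ordinary member of an ordinary cluster. The number $M$ is unrestricted here, so sample efficiency alone cannot imply Theorem 3.1(ii).

## 5 Conclusion

Whether unrelated collectives gain by sharing members depends on the model class and on what the platform knows about their signals. In the range of Theorem 3.2, a platform that knows the signal law can make each collective pay separately, up to a constant. Against secret signals, overlap can save a factor of order $\min\{M,\ell/d\}$, and no more.

Our results concern binary labels, independent random goals and populations chosen to favor the collectives. The classes and graphs that exhibit pooling are artificial and have very large feature spaces. For an individual class with $\ell\gg d$, we only bracket $\alpha_{\rm sec}$. In particular, we do not know whether linear classifiers on arbitrary finite sets of real vectors admit pooling. We also do not know whether the decoy defense can be made efficient.

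**Societal Impact.** These results apply equally to grassroots campaigns and to malicious poisoning. They show that a platform can sometimes neutralize many small groups at a modest cost in accuracy. They also show that a bound on the VC dimension alone does not guarantee this.

## A Proofs

### A.1 Standard Facts

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $t_1,\dots,t_n$ be random points of $\mathcal X$.

**(F1)** [20] If the points are independent of the signs, then
$$
\mathbb E\max_{h\in\mathcal H}\frac1n\sum_j\xi_jh(t_j)\le C\sqrt{d/n}.
$$
Also, the expected largest difference between population error and empirical error over $\mathcal H$, on $N$ i.i.d. records, is at most $C\sqrt{d/N}$.

**(F2)** [21] Suppose each $t_j$ is a function of $\xi_1,\dots,\xi_{j-1}$ and of auxiliary randomness independent of all the signs. Then the expectation displayed in (F1) is at most $C\sqrt{\ell/n}$.

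**(F3)** [22] For every $n$, there is a rule whose expected error after $n$ i.i.d. records from any realizable distribution is at most $d/(n+1)$.

### A.2 Proof of Theorem 3.1

The proof has three steps:

1. We reduce the defense against one collective action to a bound on a sequence of $L$ actions.
2. We apply the reduction to secret signals.
3. We apply it to published signals.

*Step 1.* Let $\Theta$ be a finite set of *seeds* with law $\nu$. Fix $R>0$ and an integer $L\ge1$. A *scenario* $w$ consists of:

- a dataset $D_w\in\mathcal Z^N$;
- a map $\tilde D_w:\Theta\to\mathcal Z^N$ with $\operatorname{dist}(\tilde D_w(\theta),D_w)\le R$ for every $\theta$;
- a payoff $\varphi_w:\Theta\times\mathcal H\to\mathbb R$.

Fix a finite set $\mathcal W$ of scenarios. Call a random sequence $(W_i,\theta_i)_{i\le L}$ in $\mathcal W\times\Theta$ *admissible* if:

- the seeds $\theta_i$ are i.i.d. with law $\nu$;
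- each $W_i$ is a function of $\theta_1,\dots,\theta_{i-1}$ and of auxiliary randomness independent of all the seeds;
- $\operatorname{dist}(D_{W_i},D_{W_{i+1}})\le2R$ for every $i<L$.

**Lemma A.1.** Suppose that every admissible sequence satisfies
$$
\mathbb E\max_{h\in\mathcal H}\frac1L\sum_{i=1}^L\varphi_{W_i}(\theta_i,h)\le B.
$$
Then there is a randomized map $\rho$, changing at most $2R(L-1)$ records, such that for every $w\in\mathcal W$ and $\theta\sim\nu$,
$$
\mathbb E\,\varphi_w\big(\theta,A(\rho(\tilde D_w(\theta)))\big)\le B.
$$

*Proof.* Consider the zero-sum game in which the platform chooses a deterministic map changing at most $2R(L-1)$ records, and its opponent chooses $w$. Both strategy sets are finite. By the minimax theorem, it suffices to find, for each law $\pi$ on $\mathcal W$, a randomized map with expected payoff at most $B$ when $w\sim\pi$.

Let $W\sim\pi$ and $\theta\sim\nu$ be independent, and put $O=\tilde D_W(\theta)$. For $o$ in the support of $O$, let $\pi(\cdot\mid o)$ be the conditional law of $W$ given $O=o$. Start from $W_1\sim\pi$ and repeat, with fresh randomness at each draw,
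$$
\theta_i\sim\nu,\qquad O_i=\tilde D_{W_i}(\theta_i),\qquad W_{i+1}\sim\pi(\cdot\mid O_i).
$$
By induction, every triple $(W_i,\theta_i,O_i)$ has the law of $(W,\theta,O)$.

A scenario in the support of $\pi(\cdot\mid O_i)$ can produce $O_i$. Hence $O_i$ is within distance $R$ of both $D_{W_i}$ and $D_{W_{i+1}}$. The sequence is therefore admissible, and $\operatorname{dist}(O_i,O_{i+1})\le2R$.

Given everything up to $O_i$, the law of $O_{i+1}$ is $K(O_i,\cdot)$ for a fixed Markov kernel $K$. Extend $K$ by the identity outside the support of $O$. Define $\rho$ by drawing $j$ uniformly from $\{0,\dots,L-1\}$ and taking $j$ steps of $K$ from the input. This changes at most $2R(L-1)$ records.

The triple $(W_i,\theta_i,O_L)$ has the same law as $(W_1,\theta_1,O_{1+L-i})$. So the expected payoff of $\rho$ is
$$
\frac1L\sum_{j=0}^{L-1}\mathbb E\,\varphi_{W_1}\big(\theta_1,A(O_{1+j})\big)
=\mathbb E\,\frac1L\sum_{i=1}^L\varphi_{W_i}\big(\theta_i,A(O_L)\big).
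$$
The right side involves a single hypothesis $A(O_L)\in\mathcal H$, so it is at most $B$. ∎

In both applications we take $L=\lfloor\varepsilon N/(2R)\rfloor+1$. Then $2R(L-1)\le\varepsilon N$ and $L\ge\varepsilon N/(2R)$.

*Step 2.* Let $R=\bar\alpha N$, and let the seed be a uniform vector $y\in\mathcal Y^M$. The scenarios are all choices of a dataset, a map $\tilde D_w$ as above and points $t_1,\dots,t_M\in\mathcal X$. The payoff is
$$
\varphi_w(y,h)=\frac1M\sum_cy_ch(t_c).
$$
In an admissible sequence, the points of round $i$ depend only on earlier signs and auxiliary randomness. By (F2), we may take $B=C\sqrt{\ell/(LM)}$.

In the actual game, draw $x_1,\dots,x_M\sim P_0^X$ independently of everything else, and put $t_c=g_c(x_c)$. Then
$$
\mathbb E\,G=\frac12+\frac12\,\mathbb E\,\frac1M\sum_cy_c^*\hat m(t_c).\tag{1}
$$
Condition on $D$, on the points $t_c$ and on the collectives' coins. The target labels remain uniform, and the strategy becomes one of our scenarios. Lemma A.1 and $L\ge\varepsilon/(2\bar\alpha)$ prove (i).

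*Step 3.* Let $R=\bar\alpha N+M$. The seed is $\theta=(J,g,y)$, with three independent parts: a uniform tuple $J$ of $M$ distinct indices in $[N]$, signals $g\sim\Gamma$, and uniform labels $y$. The scenarios are all pairs $(D_w,\tilde D_w)$. Write $D[j]$ for the feature of record $j$, and set
$$
\varphi_w(\theta,h)=\frac1M\sum_cy_c\,h\big(g_c(D_w[J_c])\big).
$$

For an admissible sequence, compare the points
$$
t_{i,c}=g_{i,c}(D_{W_i}[J_{i,c}])\quad\text{and}\quad t'_{i,c}=g_{i,c}(D_{W_1}[J_{i,c}]).
$$
The two datasets differ in at most $\varepsilon N$ positions. The index $J_{i,c}$ is uniform and independent of $(W_1,W_i)$. Hence $\mathbb P[t_{i,c}\ne t'_{i,c}]\le\varepsilon$. The whole array $(t'_{i,c})$ is independent of the array of signs $(y_{i,c})$. By (F1), we may take $B=2\varepsilon+C\sqrt{d/(LM)}$.

In the actual game, draw test records $z_1,\dots,z_M\sim P_0$ and the tuple $J$ independently of everything else. Let $D^\circ$ be $D$ with record $J_c$ replaced by $z_c$ for each $c$. Given $\theta=(J,g,y^*)$, the dataset $D^\circ$ has law $P_0^N$, so it is independent of $\theta$. Also $\operatorname{dist}(\tilde D,D^\circ)\le R$.

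Given $D^\circ$, the law of $(\theta,\tilde D)$ is therefore a mixture of the laws generated by scenarios with $D_w=D^\circ$. Identity (1) holds with $t_c=g_c(D^\circ[J_c])$. Lemma A.1 proves (ii). ∎

### A.3 Proof of Theorem 3.2

We give two defenses and then one attack.

*Step 1: subsampling.* Let $n_0=\lceil d/\varepsilon\rceil\le2d/\varepsilon$. Apply the rule in (F3) to $n_0$ records sampled uniformly without replacement, with an arbitrary fixed output where the rule is undefined. This learner is $\varepsilon$-accurate.

Against overlapping collectives, compare it with the same learner run on $D$ with the same coins. That classifier is independent of the target labels and has expected success $1/2$. The two runs differ only if an edited record is sampled, which has probability at most $n_0\bar\alpha$.

Against disjoint collectives, fix $c$ and undo only the edits in $I_c$. The resulting classifier is independent of $y_c^*$, and the two runs differ with probability at most $n_0\bar\alpha/M$. Thus, for arbitrary signals,
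$$
\mathbb E\,G\le\frac12+\frac{2d\bar\alpha}{\varepsilon}\ \ \text{(overlapping)},\qquad
\mathbb E\,G\le\frac12+\frac{2d\bar\alpha}{\varepsilon M}\ \ \text{(disjoint)}.\tag{2}
$$
This gives $\alpha_{\rm sec}\ge\varepsilon/(8d)$ and the bound $\varepsilon M/(8d)$ for disjoint collectives.

*Step 2: decoys.* Apply Theorem 3.1 with $\varepsilon/4$ in place of $\varepsilon$, and let $A$ minimize empirical error over $\mathcal H$. If $D$ is an unedited realizable sample, the true hypothesis makes at most $\varepsilon N/4$ mistakes on $\rho(D)$. So does $A(\rho(D))$, which therefore makes at most $\varepsilon N/2$ mistakes on $D$. By (F1), its expected population error is at most $\varepsilon/2+C\sqrt{d/N}\le\varepsilon$. The learner is $\varepsilon$-accurate.

Part (i) keeps $\mathbb E\,G$ below $3/4$ when $\bar\alpha\le\varepsilon M/(C\ell)$. Part (ii) does so when $\bar\alpha\le\varepsilon M/(Cd)$, because the assumption on $N$ makes $d/(\varepsilon N)$ small. Steps 1 and 2 use only upper bounds on the dimensions.

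*Step 3: an attack by disjoint collectives.* Let $x_0,x_1,\dots,x_{d-1}$ be shattered by $\mathcal H$. Put $s=\lfloor(d-1)/20\rfloor$ and $p=20\varepsilon/s$. Then $s\ge d/40\ge M$ and $(s+M)p\le40\varepsilon<1$.

Choose a uniform $s$-subset $U$ of $\{x_1,\dots,x_{d-1}\}$ and label it uniformly at random. Let $P_0$ give mass $p/(1-Mp)$ to each of these labeled points, and the remaining mass to $(x_0,+1)$. Under $\Gamma$, the signals are constant maps whose values $t_1,\dots,t_M$ form a uniform tuple of distinct points of $\{x_1,\dots,x_{d-1}\}$.

Each record independently joins collective $c$ with probability $p$, and joins none with probability $1-Mp$. Call $c$ *active* if $t_c\notin U$. An active collective replaces its records by $(t_c,y_c^*)$. An inactive one replaces them by $(x_0,+1)$.

Let $\Lambda$ consist of the labeled points of $U$ and the pairs $(t_c,y_c^*)$ of the active collectives. Given the population, signals and labels, the edited records are i.i.d. Their distribution gives mass $p$ to each element of $\Lambda$ and the rest to $(x_0,+1)$. It is realizable and depends only on $\Lambda$.

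Given $\Lambda$ and the set of active collectives, symmetry makes each active pair $(t_c,y_c^*)$ uniform on $\Lambda$. An $\varepsilon$-accurate learner therefore errs on that pair with probability at most $\varepsilon/(p|\Lambda|)\le1/20$. A collective is inactive with probability $s/(d-1)\le1/20$.

To respect the budget, cancel the action if some collective has more than $2Np$ members. By Chebyshev's inequality, this has probability at most $M/(Np)\le1/20$. The resulting strategy has mass $2Mp\le1600\varepsilon M/d$ and satisfies $\mathbb E\,G\ge0.85$ on average over the labeled set $U$. Some fixed population does at least as well. ∎

### A.4 Proof of Theorem 4.1

The proof has four steps:

1. We define the class.
2. We bound its VC dimension.
3. We bound its Littlestone dimension.
4. We give the attack.

*Step 1.* Let $F=\mathbb F_2^M$, viewed as a space of column vectors. Choose a prime $q\ge2^{Mk}$ and an injection $\iota:F^k\to\mathbb Z_q$.

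A *site* is a pair $(c,u)\in[M]\times\mathbb Z_q$, and $c$ is its column. A *line* is a pair $e=(\sigma,u_0)\in F^k\times\mathbb Z_q$. It passes through the $M$ sites $(c,u_0+c\,\iota(\sigma))$, for $c\in[M]$. We call $\sigma=(\sigma_1(e),\dots,\sigma_k(e))$ its *type*. Since $q$ is a prime larger than $M$:

- **(L1)** The $q$ lines of any one type partition the sites.
- **(L2)** Two distinct sites lie on at most one common line.

A *state* is a map $v$ from lines to $F$. For $j\in[k]$, define
$$
\bar v=\sum_ev(e)\in F,\qquad T_j(v)=\sum_ev(e)\,\sigma_j(e)^\top\in\mathbb F_2^{M\times M}.
$$
A profile $\mathbf v=(v_1,\dots,v_k)$ of states is *valid* if
$$
\bar v_i\bar v_j^\top+T_j(v_i)+T_i(v_j)^\top=0\qquad\text{for all }i\ne j.\tag{3}
$$
The equations for $(i,j)$ and $(j,i)$ are transposes of each other. The zero profile is valid.

Adding $\lambda\in F$ to $v_i(e)$ changes the left side of (3) by $\lambda(\bar v_j+\sigma_j(e))^\top$. Hence:

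- **(L3)** If $\mathbf v$ is valid and $\sigma_j(e)=\bar v_j$ for all $j\ne i$, then $\mathbf v$ remains valid after any change of $v_i(e)$.

For $i\in[k]$, a site $a$ and a state $v$, define the feature
$$
x(i,a,v)=\big(i,\ a,\ \text{the restriction of }v\text{ to the lines not passing through }a\big).
$$
The space $\mathcal X$ consists of all these features and one extra point $x_0$. The features with first coordinate $i$ form *block* $i$.

For a site $a$ in column $c$, let $\beta(a,v)\in\mathbb F_2$ be coordinate $c$ of $\sum_{e\ni a}v(e)$. For a valid profile $\mathbf v$, let $h_{\mathbf v}$ equal $+1$ on the points $x(i,a,v_i)$ with $\beta(a,v_i)=1$, and $-1$ everywhere else. These hypotheses form $\mathcal H_{k,M}$.

The restriction of $h_{\mathbf v}$ to block $i$ depends only on $v_i$. Two distinct positive points in block $i$ have different sites, so (L2) gives:

- **(L4)** Two distinct positive points in block $i$ determine $v_i$, except possibly for its value on one line, which they also determine.

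*Step 2.* Let $E$ be a shattered set of size $n$. It does not contain $x_0$. Let $n_i$ be the number of its points in block $i$.

Describe a hypothesis by recording the following for each block. If it has at most one positive point in that block of $E$, record this point or its absence. Otherwise record two such points. The number of descriptions is at most
$$
\prod_i(n_i+1)^2\le(n/k+1)^{2k}.
$$

Fix a description, and let $I$ be the set of blocks for which two points were recorded. By (L4), for each $i\in I$ there are a fixed state $v_i^0$ and a fixed line $e_i$ such that $v_i$ is obtained by adding some $\lambda_i\in F$ to $v_i^0(e_i)$. The labeling of $E$ is determined by the description and $(\lambda_i)_{i\in I}$.

For distinct $i,j\in I$, equation (3) becomes
$$
\big(\lambda_i+\bar v_i^0+\sigma_i(e_j)\big)\big(\lambda_j+\bar v_j^0+\sigma_j(e_i)\big)^\top=K_{ij},
$$
where the matrix $K_{ij}$ does not depend on the $\lambda$'s. If $K_{ij}=0$, one of the two factors vanishes. If $K_{ij}\ne0$, it determines both factors, because a nonzero rank-one matrix over $\mathbb F_2$ has a unique factorization. In either case there are constants $b_{ij},b_{ji}\in F$ such that every solution satisfies
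$$
\lambda_i=b_{ij}\quad\text{or}\quad\lambda_j=b_{ji}.\tag{4}
$$

We claim that (4) has at most $81^k2^M$ solutions. Fix a solution and a set $J\subseteq I$ with $|J|\ge2$. Call $i\in J$ *heavy* if $\lambda_i=b_{ij}$ for at least $|J|/8$ indices $j\in J\setminus\{i\}$. Given $J$, a heavy $\lambda_i$ has at most $8$ possible values.

Let $J'$ be the set of indices that are not heavy. If $J'$ is nonempty, summing (4) over its pairs gives
$$
\binom{|J'|}2<|J'|\,\frac{|J|}8 .
$$
Thus $|J'|<|J|/4+1$, which implies $|J'|\le|J|/2$ for $|J|\ge2$.

For each index in $J$, record one of $9$ symbols: its value if it is heavy, or a mark that it is not. Start with $J=I$ and repeat on $J'$ until at most one index remains. This uses at most $2k$ symbols, and the remaining index has $2^M$ possible values. The claim follows.

Since $E$ is shattered,
$$
2^n\le(n/k+1)^{2k}\,81^k\,2^M .
$$
Use $2\log_2(z+1)\le z/2+3$ for $z\ge0$, and $\log_281<6.5$. This gives $n\le n/2+9.5k+M$, so $n\le19k+2M$.

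*Step 3.* An online predictor can treat the blocks separately. In each block it predicts $-1$ on new points, and repeats known labels, until it has seen two distinct positive points. This costs at most two mistakes.

By (L4), at most $2^M$ candidate states then remain. Predicting by majority among the consistent candidates costs at most $M$ further mistakes. The Littlestone dimension is therefore at most $k(M+2)$.

*Step 4.* Put $\tau=20\varepsilon$. For a valid profile $\mathbf v$, let $Q_{i,\mathbf v}$ be the law of $x(i,a,v_i)$ for a uniform site $a$, with the label given by $h_{\mathbf v}$. Define the realizable distribution
$$
P_{\mathbf v}=(1-\tau)\,\delta_{(x_0,-1)}+\frac\tau k\sum_{i=1}^kQ_{i,\mathbf v}.
$$

Draw a uniform valid profile $\mathbf v$ and an independent uniform block $i$. Then draw a uniform line $e$ of the type given by $\sigma_j=\bar v_j$ for $j\ne i$ and $\sigma_i=0$. Let $a_c$ be the site of $e$ in column $c$, and put
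$$
t_c=x(i,a_c,v_i),\qquad y_c=h_{\mathbf v}(t_c).
$$
Let $P_0$ be $P_{\mathbf v}$ conditioned on not lying in block $i$. It is realizable. Let $g_c$ be the constant map with value $t_c$.

Write $\omega$ for the triple $(i,e,\mathbf v)$ with the single entry $v_i(e)$ erased. The population $P_0$ is a function of $\omega$. So is every $t_c$, because $e$ passes through $a_c$ and is omitted from that feature.

By (L3), all $2^M$ completions of $\omega$ are valid. They prescribe the same type for $e$, so they are equally likely. Moreover, $\beta(a_c,v_i)$ is coordinate $c$ of $v_i(e)$ plus a constant determined by $\omega$. Hence, given $\omega$, the vector $y$ is uniform and determines $\mathbf v$.

The same joint law therefore arises in the order required by the game. First draw $\omega$, which fixes the population and the signals. Then draw independent uniform target labels $y^*$. Finally, let the collectives compute the unique completion $\mathbf v$ with $y=y^*$.

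Each record independently joins the collectives with probability $\tau/k$. A member replaces her record by an independent draw from $Q_{i,\mathbf v}$. Since
$$
P_{\mathbf v}=(1-\tau/k)P_0+(\tau/k)\,Q_{i,\mathbf v},
$$
the edited training set has law $P_{\mathbf v}^N$ given $(\mathbf v,i,e)$. In particular, it is independent of $(i,e)$ given $\mathbf v$.

Now choose $c$ uniformly. By (L1), given $\mathbf v$, the pair $(i,a_c)$ is a uniform block together with a uniform site. Thus $(t_c,y_c^*)$ is an independent test record from $P_{\mathbf v}$, conditioned on not being $(x_0,-1)$. An $\varepsilon$-accurate learner errs on it with probability at most $\varepsilon/\tau=1/20$.

Cancel the action if more than $20\tau N/k$ records join. By Markov's inequality, this has probability at most $1/20$. The mass is then $400\varepsilon/k$, and $\mathbb E\,G\ge0.9$ on average over $\omega$. Fixing a suitable $\omega$ completes the proof. ∎

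### A.5 Proof of Corollary 4.2

The lower bounds are in Theorem 3.2. For the upper bound, take
$$
k=\min\{\lfloor d/20\rfloor,\lfloor\ell/(3M)\rfloor\}\ge2 .
$$
Then $19k+2M\le d$ and $k(M+2)\le\ell$. Also $k\ge\min\{d/40,\ell/(6M)\}$. Apply Theorem 4.1. ∎

### A.6 Proof of Theorem 4.3

We prove the lower bounds, define a reference experiment, and show that the collectives can imitate it.

*Step 1.* Consider the rule that copies the label of a training point equal or adjacent to the test point. If the clusters have masses $p_j$, its expected error after $n_0$ records is at most
$$
\sum_jp_j(1-p_j)^{n_0}\le\frac k{n_0+1}.
$$
Step 1 of Appendix A.3 therefore gives (2) with $k$ in place of $d$, on every graph. This proves the lower bounds.

*Step 2.* Put $r=\lfloor(k-1)/2\rfloor\ge k/4$, $\tau=20\varepsilon$ and $n=20(M^2+MN+2N)$. The vertices are an isolated point $x_0$ and all pairs $(i,u)\in[n]\times[n]^n$. We call $i$ the *index* of $(i,u)$. Two vertices $(i,u)$ and $(j,u')$ are adjacent if $i\ne j$ and $u_j=u'_i$.

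Give each index $i$ an independent uniform cluster $\kappa(i)\in\{\pm1,\dots,\pm r\}$. Independently for each pair $i<j$, draw $(U_{ij},U_{ji})\in[n]^2$ uniformly among equal pairs if $\kappa(i)=\kappa(j)$, and uniformly among unequal pairs otherwise. Draw the diagonal entries independently and uniformly. Write $U_i$ for row $i$.

Let $P$ give mass $1-\tau$ to $(x_0,-1)$ and mass $\tau/n$ to each record $((i,U_i),\operatorname{sign}\kappa(i))$. This distribution is $k$-clustered.

The *reference experiment* draws $(\kappa,U)$, then $N$ training records from $P$, and then a test record from $P$ conditioned on not being $(x_0,-1)$. An $\varepsilon$-accurate learner errs in this experiment with probability at most $\varepsilon/\tau=1/20$.

*Step 3.* Independently choose a uniform positive cluster $\kappa_+$ and a uniform negative cluster $\kappa_-$. Let $\mu$ be their total mass under $P$, so that $\mathbb E\mu=\tau/r$. Let $P_0$ be $P$ conditioned on avoiding these two clusters. The signals are constant, with independent uniform values $t_c=(j_c,u^c)\in[n]\times[n]^n$.

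Each record independently joins the collectives with probability $\mu$. A member first replaces her record by a draw from $P$ conditioned on the two chosen clusters. At this stage the training set has law $P^N$, whichever clusters were chosen.

Next, a member with index $i$ considers each $c$ for which $\kappa(i)=\kappa_{y_c^*}$, and overwrites coordinate $j_c$ of her vector with $u^c_i$. Conflicts between equal indices $j_c$ are resolved arbitrarily.

*Step 4.* Fix $c$. We compare the law of $(\tilde D,t_c,y_c^*)$ with the reference experiment.

Condition on the training indices, which have the same law in both experiments. Except with probability $(M^2+MN)/n$, the indices $j_1,\dots,j_M$ are distinct and absent from the training set. Except with probability $N/n$, the reference test index is absent from the training set. On these events, $j_c$ and the reference test index are both uniform among the unused indices, and we identify them.

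The cluster $\kappa_{y_c^*}$ is uniform, is independent of the clusters of the training indices, and has sign $y_c^*$. We identify it with the cluster of the reference test record. Given the indices and these clusters, compare the visible coordinates.

- Coordinates linking two training indices have the same law in both experiments.
- For a training index $i$ in the test cluster, the two coordinates linking $i$ and $j_c$ are equal and uniform in both experiments.
- For any other training index, these two coordinates are independent and uniform in the attack, and are a uniform unequal pair in the reference experiment. This costs at most $N/n$ in total variation.
- All remaining visible coordinates are independent and uniform in both experiments. This includes coordinates overwritten for another collective $c'$, since $u^{c'}$ is uniform and is not part of the comparison.

The total variation distance is therefore at most $(M^2+MN+2N)/n=1/20$. The learner errs on $(t_c,y_c^*)$ with probability at most $1/10$.

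Cancel the action if more than $20\tau N/r$ records join. By Markov's inequality, this has probability at most $1/20$. The strategy has mass $400\varepsilon/r\le1600\varepsilon/k$ and satisfies $\mathbb E\,G\ge0.85$ on average over $(\kappa,U,\kappa_+,\kappa_-)$. These variables are independent of the signals, so fixing a suitable value gives the required population. ∎
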